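\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Exact Euclidean Armijo conditions on Riemannian submanifolds\\ and the ambient dimension they require}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified Armijo line search of Sato, Yamakawa, and Aihara screens a trial step $v$ at a point $x$ of a submanifold of $\R^n$ by evaluating an extension of the objective at $x+v$. The extension can be chosen freely, and we ask when it can be chosen so that the Euclidean and Riemannian Armijo conditions become the same inequality. On a $d$-dimensional submanifold, we prove that this is possible for all retractions, all objectives, and all short steps if and only if the third osculating spaces have the maximal dimension $\binom{d+3}{3}-1$. Every compact Riemannian manifold has an isometric embedding in dimension $d^3/6+O(d^2)$ in which it is possible for steps of any length. For the exponential map alone, we find an obstruction in terms of curvature. A compact submanifold needs $n\ge 3d$, and rectangular flat tori attain this bound. For the round sphere with $d\ge2$, the least possible $n$ is $d(d+5)/2$ or $d(d+5)/2+1$. In the standard embeddings of the sphere and the nonsquare Stiefel manifolds, only constant objectives have an exact extension for the exponential map, whereas all objectives have one after a quadratic lift.
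\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization $\cdot$ Armijo line search $\cdot$ retraction $\cdot$ exponential map $\cdot$ isometric embedding $\cdot$ osculating space

\section{Introduction}\label{sec:intro}
Line search methods on a Riemannian submanifold $\M$ of $\R^n$ move from a point $x$ to a point $R_x(v)$, where $v$ is a tangent vector and $R$ is a retraction~\cite{AMS,Boumal}. Backtracking evaluates the objective $f$ at several such points and keeps only the last. To save retractions, Sato, Yamakawa, and Aihara~\cite{SYA} first test the Armijo condition with $\bar f(x+v)$ in place of $f(R_x(v))$, where $\bar f$ extends $f$ to the ambient space. They show that the two values differ by $o(\|v\|)$. Since the difference need not vanish, their method repeats the test on the manifold whenever the first test is passed.

The optimization problem does not determine $\bar f$ away from $\M$. It is therefore natural to ask whether some extension removes the difference altogether. We call such an extension \emph{exact}. Every objective has a smooth exact extension precisely when $R_x(v)$ is a smooth function of the sum $x+v$. This holds by definition for the metric projection and the QR retraction. For other retractions, including the exponential map, the answer is not apparent, because the map $(x,v)\mapsto x+v$ is singular along $v=0$ and is often not injective.

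The closest results that we know in optimization concern approximation. Absil and Malick~\cite{AM} proved that projecting $x+v$ onto $\M$ reproduces the exponential map up to $O(\|v\|^3)$. Gawlik and Leok~\cite{GL} reached higher orders on certain matrix manifolds by projecting polynomials of higher degree in $v$. Extensions obtained by composing the objective with an approximate projection underlie the constraint dissolving approach~\cite{XLT}, and ambient evaluations have recently been used to form finite-difference gradients without retractions~\cite{TMG}.

The map $(x,v)\mapsto x+v$ has also been studied in geometry. For a space curve with nonzero curvature and torsion, its image is the classical cuspidal edge; Ishikawa~\cite{Ishikawa} treats the singularities of more general tangent varieties. Ghomi~\cite{Ghomi} showed that a compact $d$-manifold embeds in $\R^{4d+1}$ with pairwise disjoint affine tangent spaces; see also~\cite{GT}. In such an embedding, the Tietze theorem gives a \emph{continuous} $\bar f$ with $\bar f(x+v)=f(R_x(v))$. To our knowledge, the existence of differentiable ones, which the line search theory requires, has not been investigated.

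In this paper, we show that differentiability changes the answer. Exact extensions exist for all retractions if and only if the partial derivatives of orders one to three of a parametrization of $\M$ are linearly independent (Theorem~\ref{thm:all}). Hence, the ambient dimension must be cubic in $d$, and we attain the leading term $d^3/6$ with isometric embeddings (Theorem~\ref{thm:global}). For the exponential map, we prove a lower bound on $n$ involving the second fundamental form and the curvature (Theorem~\ref{thm:lower}). We complement it with a construction for manifolds defined by quadratic equations (Theorem~\ref{thm:lift}). Together, these results determine the least ambient dimension exactly for rectangular flat tori, to within one for spheres, and to within a constant factor for Stiefel manifolds of tall matrices.

Section~\ref{sec:prelim} fixes the notation and states the external results that we use. Section~\ref{sec:exact} defines exactness and derives a necessary condition. Sections~\ref{sec:all} and~\ref{sec:exp} deal with arbitrary retractions and the exponential map, respectively. Section~\ref{sec:examples} applies the results to specific manifolds, and Section~\ref{sec:conclusion} lists what remains open.

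\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and terminology}
Throughout, smooth means $C^\infty$, and $\M\subset\R^n$ is a smooth embedded submanifold without boundary, of dimension $d\ge1$, with the induced metric. Objectives $f\colon\M\to\R$ are smooth. A retraction is a smooth map $R$ from a neighborhood of the zero section of $T\M$ to $\M$ with $R_x(0)=x$ and $\D R_x(0)=\mathrm{id}$. Thus, $R_x(v)=x+v+O(\|v\|^2)$, locally uniformly in $x$. The exponential map is denoted by $\Exp$.

Let $h$ be the second fundamental form, $A_\eta$ the shape operator of a normal vector $\eta$, and $\nabla^\perp$ the normal connection~\cite{DT}. We have $\langle A_\eta u,v\rangle=\langle\eta,h(u,v)\rangle$, and the covariant derivative $\nabla h$ is symmetric in its three arguments by the Codazzi equation. A geodesic $\gamma$ with $\gamma'(0)=v$ satisfies
\begin{equation}\label{eq:geodesic}
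\gamma''(0)=h(v,v),\qquad \gamma'''(0)=-A_{h(v,v)}v+(\nabla h)(v,v,v).
\end{equation}
For $y\in\M$, let $N^1_y$ be the span of the values of $h$ at $y$, and put
\[
\Delta_y\coloneqq\{\xi\in T_y\M\mid h(\xi,\cdot)=0\},\qquad k(y)\coloneqq d-\dim\Delta_y.
\]
For $\xi\in T_y\M$, consider the quadratic form
\begin{equation}\label{eq:gauss}
J_\xi(v)\coloneqq\langle h(\xi,\xi),h(v,v)\rangle-\|h(\xi,v)\|^2 .
\end{equation}
By the Gauss equation, $J_\xi(v)$ is the unnormalized sectional curvature of the pair $(\xi,v)$. Therefore,
\[
\kappa(y)\coloneqq\dim\operatorname{span}\{J_\xi\mid\xi\in T_y\M\}
\]
depends only on the metric, and it is zero exactly when the curvature vanishes at $y$. The functions $k$, $\kappa$, and $\dim N^1$ are ranks of continuous families of linear maps, so they are lower semicontinuous.

The following nondegeneracy condition is classical~\cite{Feldman}.
\begin{definition}
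The submanifold $\M$ is \emph{$3$-free} if, for every local parametrization $\iota$, the vectors $\partial^\mu\iota(u)$ with $1\le|\mu|\le3$ are linearly independent at each $u$. Their span is the third osculating space.
\end{definition}
Equivalently, every $3$-jet of a function on $\M$ is the $3$-jet of the restriction of an affine function on $\R^n$. This requires $n\ge\binom{d+3}{3}-1$.

\subsection{Existing results used in the proofs}
We rely on three published theorems.
\begin{description}
\item[\rm (F1) Malgrange's preparation theorem {\cite[Chapter~IV, \S3]{GG}}.]
Let $\Phi\colon(\R^p,0)\to(\R^q,0)$ be a smooth germ, and let $\mathcal J$ be a finitely generated module over the ring of smooth germs at $0\in\R^p$. If the classes of $g_1,\dots,g_m\in\mathcal J$ span the real vector space $\mathcal J/(\Phi_1,\dots,\Phi_q)\mathcal J$, then every element of $\mathcal J$ has the form $\sum_j(H_j\circ\Phi)g_j$ with smooth germs $H_j$.
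\item[\rm (F2) Schwarz's theorem~\cite{Schwarz} for the group $\{\pm1\}$.]
A smooth function $G(z,v)$ on $\R^n\times\R^n$ that is even in $v$ equals $\tilde G(z,vv^\top)$ for some smooth function $\tilde G$ on $\R^n\times\Sym(n)$, where $\Sym(n)$ is the space of symmetric matrices.
\item[\rm (F3) Nash's theorem~\cite{Nash}.]
A compact smooth Riemannian $d$-manifold has a smooth isometric embedding in $\R^{d(3d+11)/2}$.
\end{description}

\section{Euclidean Armijo condition and its exactness}\label{sec:exact}
This section formulates the question and derives the condition from which all our lower bounds follow.

\subsection{Exact extensions}
An \emph{extension} of $f$ is a $C^1$ function $\bar f$ on an open neighborhood of $\M$ with $\bar f|_\M=f$. The tangential part of $\nabla\bar f(x)$ is $\grad f(x)$. For $\tau\in(0,1)$ and a trial step $v\in T_x\M$, the modified line search of~\cite{SYA} examines, in this order, the conditions
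\begin{align}
\bar f(x+v)&\le f(x)+\tau\langle\grad f(x),v\rangle,\label{eq:EA}\\
f(R_x(v))&\le f(x)+\tau\langle\grad f(x),v\rangle.\label{eq:RA}
\end{align}
Their left-hand sides differ by $E(x,v)\coloneqq\bar f(x+v)-f(R_x(v))$.

\begin{definition}
An extension is \emph{third-order accurate} if $E(x,v)=o(\|v\|^3)$ as $v\to0$, locally uniformly in $x$. It is \emph{exact} if $E=0$ on a neighborhood of the zero section. It is \emph{globally exact} if $\bar f$ is defined on $\R^n$, $R$ is defined on $T\M$, and $E=0$ on $T\M$.

A retraction is \emph{ambient} if there is a smooth map $\pi$ from a neighborhood of $\M$ to $\M$ such that $R_x(v)=\pi(x+v)$ on a neighborhood of the zero section.
\end{definition}

With a globally exact extension, the modified and standard line searches select the same steps, and the modified one computes exactly one retraction per iteration.

\begin{proposition}\label{prop:local}
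For a retraction $R$, the following statements are equivalent.
\begin{enumerate}
\item[\rm (i)] $R$ is ambient.
\item[\rm (ii)] Every objective has a smooth exact extension.
\item[\rm (iii)] Every $y\in\M$ has an open neighborhood $U_y\subset\R^n$ and a smooth map $\pi_y\colon U_y\to\R^n$ such that $R_x(v)=\pi_y(x+v)$ for $(x,v)$ near $(y,0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If (i) holds, then $f\circ\pi$ is exact. Applying (ii) to the $n$ coordinate functions gives (iii).

Assume (iii), and shrink $U_y$ so that the identity holds near $(x,0)$ for every $x\in U_y\cap\M$. Take a locally finite smooth partition of unity $\{\chi_j\}$ on $\bigcup_yU_y$ with $\operatorname{supp}\chi_j\subset U_{y_j}$, and put $\tilde\pi\coloneqq\sum_j\chi_j\pi_{y_j}$. Near a point of $\M$, only the finitely many terms whose supports contain that point contribute. Hence, $\tilde\pi(x+v)=R_x(v)$ near the zero section. Composing $\tilde\pi$ with the projection of a tubular neighborhood onto $\M$ gives (i).
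\end{proof}

\subsection{A necessary condition}
The idea is to fix the point $R_x(v)$ and let the base point $x$ vary. The sum $x+v$ then traces a curve with zero initial velocity, typically a cusp, along which an exact extension is constant. The two branches of this curve yield two constraints on the gradient of the extension.

\begin{lemma}\label{lem:cusp}
Let $(x(t),v(t))$ be a smooth curve in $T\M$ with $(x(0),v(0))=(y,0)$ and $R_{x(t)}(v(t))=y$ for all small $|t|$. Put $c(t)\coloneqq x(t)+v(t)$. If $\bar f$ is third-order accurate, then $\nabla\bar f(y)$ is orthogonal to $c''(0)$ and $c'''(0)$.
\end{lemma}
\begin{proof}
Since $v(t)=O(t)$, we have $c(t)=y+O(t^2)$ and $\bar f(c(t))=f(y)+o(t^3)$. Comparison with
\[
\bar f(c(t))=f(y)+\tfrac12t^2\langle\nabla\bar f(y),c''(0)\rangle+o(t^2)
\]
proves the first assertion. Next, $c(t)-c(-t)=\frac13t^3c'''(0)+O(t^4)$. The mean value theorem and the continuity of $\nabla\bar f$ yield
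\[
\bar f(c(t))-\bar f(c(-t))=\tfrac13t^3\langle\nabla\bar f(y),c'''(0)\rangle+o(t^3).
\]
The left-hand side is $o(t^3)$, which proves the second assertion.
\end{proof}

\section{Exactness for all retractions}\label{sec:all}
We first characterize the submanifolds on which every retraction is ambient. We then remove the restriction to short steps.

\subsection{Characterization of the submanifolds}
We need coordinates on $T\M$ adapted to $R$. Let $\iota$ parametrize $\M$ on a ball in $\R^d$, with $\iota(0)=y$, and write $x=\iota(u)$ and $v=\D\iota(u)[\xi]$. Then $R_x(v)=\iota(r(u,\xi))$ with $r(u,\xi)=u+\xi+O(\|\xi\|^2)$. By the inverse function theorem,
\[
s\coloneqq r(u,\xi),\qquad w\coloneqq u-s
\]
are coordinates near $(y,0)$, and $\xi=-w+\rho(s,w)$ with a smooth $\rho=O(\|w\|^2)$. In these coordinates,
\begin{equation}\label{eq:F}
R_x(v)=\iota(s),\qquad x+v=F(s,w)\coloneqq\iota(s+w)+\D\iota(s+w)[-w+\rho(s,w)].
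\end{equation}

\begin{theorem}\label{thm:all}
The following statements are equivalent.
\begin{enumerate}
\item[\rm (a)] $\M$ is $3$-free.
\item[\rm (b)] Every retraction on $\M$ is ambient.
\item[\rm (c)] For every retraction, every objective has a third-order accurate extension.
\end{enumerate}
In particular, each of them implies $n\ge\binom{d+3}{3}-1$.
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} We verify (iii) of Proposition~\ref{prop:local}. By $3$-freeness, there are vectors $\ell_\mu(s)\in\R^n$, smooth in $s$, such that
\[
\langle\ell_\mu(s),\partial^\nu\iota(s)\rangle=\mu!\,\delta_{\mu\nu}\qquad(1\le|\mu|,|\nu|\le3).
\]
Put $\Lambda_\mu(s,z)\coloneqq\langle\ell_\mu(s),z-\iota(s)\rangle$. In the ring of smooth germs in $(s,w)$ at the origin, let $I$ be the ideal generated by $w_1,\dots,w_d$. Taylor's formula shows that $I^j$ consists of the germs that are $O(\|w\|^j)$, and that $\phi_\mu\coloneqq\Lambda_\mu(s,\iota(s+w))$ equals $w^\mu$ modulo $I^4$. It follows from~\eqref{eq:F} that
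\begin{equation}\label{eq:G}
G_\mu\coloneqq\Lambda_\mu(s,F(s,w))=\phi_\mu+\D_w\phi_\mu[-w+\rho]\equiv(1-|\mu|)\,w^\mu\pmod{I^{|\mu|+1}}.
\end{equation}
In particular, every $G_\mu$ belongs to $I^2$. We write $G^{(1)}$ and $\Lambda^{(1)}$ for the $d$ components with $|\mu|=1$, and $G^{(2)}$ and $\Lambda^{(2)}$ for the components with $|\mu|\in\{2,3\}$.

We apply (F1) with $\mathcal J=I^2$ and $\Phi=(s,G^{(2)})$. By~\eqref{eq:G} and Nakayama's lemma, the $G_\mu$ with $|\mu|=2$ generate the ideal $I^2$. The quotient in (F1) is therefore
\[
I^2\big/\big((s_1,\dots,s_d)I^2+I^4\big),
\]
which is spanned by the monomials in $w$ of degrees two and three. Because~\eqref{eq:G} is triangular with respect to degree, the components of $G^{(2)}$ also span it. Consequently,
\[
G^{(1)}=H(s,G^{(2)})\,G^{(2)}
\]
for some smooth matrix-valued germ $H$. Define
\[
\Psi(s,z)\coloneqq\Lambda^{(1)}(s,z)-H\big(s,\Lambda^{(2)}(s,z)\big)\Lambda^{(2)}(s,z),
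\]
so that $\Psi(s,F(s,w))=0$ near the origin. At $(s,z)=(0,y)$, all $\Lambda_\mu$ vanish, $\D_s\Lambda^{(1)}=-\mathrm{id}$, and $\D_s\Lambda^{(2)}=0$. Hence, $\D_s\Psi(0,y)=-\mathrm{id}$. By the implicit function theorem, $\Psi(s,z)=0$ has a unique local solution $s=S(z)$, which is smooth. Thus, $S(F(s,w))=s$, and $\pi_y\coloneqq\iota\circ S$ has the required property.

\emph{(b) implies (c).} This follows from Proposition~\ref{prop:local}.

\emph{(c) implies (a).} Fix $y=\iota(0)$ and homogeneous polynomials $P_1\ne0$, $P_2$, and $P_3$ on $\R^d$ of degrees one, two, and three. Since $P_1\neq0$, there are homogeneous polynomial maps $\rho_2,\rho_3\colon\R^d\to\R^d$ of degrees two and three with
\begin{equation}\label{eq:rho}
P_1(\rho_2)=P_2,\qquad P_1(\rho_3)=2P_3-\D P_2[\rho_2].
\end{equation}
Let $\omega$ be the local inverse of $w\mapsto-w+\rho_2(w)+\rho_3(w)$. Take any retraction, with coordinate expression $r_0$, and a bump function $\chi(u,\xi)$ that equals one near the origin and has small support. Replacing $r_0$ with $\chi\cdot(u-\omega(\xi))+(1-\chi)r_0$ gives another retraction, because both expressions are $u+\xi+O(\|\xi\|^2)$. For this retraction, \eqref{eq:F} holds near the origin with $\rho=\rho_2+\rho_3$.

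Choose $f$ with $\D(f\circ\iota)(0)=P_1$, and let $\bar f$ be a third-order accurate extension. Let $\phi_j$ be the Taylor term of degree $j$ of $\phi(w)\coloneqq\langle\nabla\bar f(y),\iota(w)-y\rangle$. Then $\phi_1=P_1$, and
\[
\langle\nabla\bar f(y),F(0,w)-y\rangle=\big(P_1(\rho_2)-\phi_2\big)+\big(P_1(\rho_3)+\D\phi_2[\rho_2]-2\phi_3\big)+O(\|w\|^4).
\]
Lemma~\ref{lem:cusp}, applied to $c(t)=F(0,tw)$, shows that both expressions in parentheses vanish. By~\eqref{eq:rho}, we obtain $\phi_2=P_2$ and $\phi_3=P_3$. Hence, the linear space of $3$-jets at $y$ of affine functions contains every jet with nonzero linear part. It therefore contains all $3$-jets.
\end{proof}

\subsection{Global exactness in an isometric embedding}
The next theorem shows that the leading term $d^3/6$ of the lower bound is attained for every compact manifold and every metric. The generic projection in its proof is the Whitney-type argument also used in~\cite{Ghomi,GT}.

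\begin{theorem}\label{thm:global}
Every compact Riemannian $d$-manifold has an isometric embedding in $\R^n$ with
\[
n\le\binom{d+3}{3}+\frac{d(3d+13)}{2}
\]
such that, for every retraction defined on $T\M$, every objective has a smooth globally exact extension.
\end{theorem}
\begin{proof}
Call an embedding \emph{admissible} if it is $3$-free and its affine tangent spaces $x+T_x\M$ are pairwise disjoint. Start with any embedding in a Euclidean space, and compose it with the map that lists all monomials of degrees one to three. The result is $3$-free, because near each point some $d$ of the original coordinates form a chart. For distinct points $x$ and $x'$, choose an affine function $\ell$ of the original coordinates with $\ell(x)=0$ and $\ell(x')=1$. The function $3\ell^2-2\ell^3$ is affine in the new coordinates, and its differential on $\M$ vanishes at both points. It is thus $0$ on one affine tangent space and $1$ on the other. Hence, the embedding is admissible.

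Put $n_0\coloneqq\binom{d+3}{3}+d$. The union of the third osculating spaces is a smooth image of a manifold of dimension $n_0-1$. The set of scalar multiples of the differences $x+v-x'-v'$, with $(x,v),(x',v')\in T\M$, is a smooth image of a manifold of dimension $4d+1\le n_0$. While the ambient dimension exceeds $n_0$, both sets have measure zero, and projecting along a vector outside them preserves admissibility. We thus obtain an admissible embedding in dimension at most $n_0$.

Scale this embedding so that the given metric minus the induced metric is positive definite. Apply (F3) to that difference and append the resulting coordinates. The new embedding is isometric and admissible, and its ambient dimension is at most $n_0+d(3d+11)/2$.

In this embedding, $\sigma(x,v)\coloneqq x+v$ is injective. It is proper because $\M$ is compact, so it is a homeomorphism of $T\M$ onto a closed set $\Sigma$. In the coordinates $(u,\xi)$, its differential is
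\[
(a,b)\mapsto\D\iota(u)[a+b]+\D^2\iota(u)[a,\xi].
\]
This is injective for $\xi\ne0$, since the first and second partial derivatives of $\iota$ are linearly independent. Therefore, the function $f\circ R\circ\sigma^{-1}$ on $\Sigma$ extends smoothly near each point of $\Sigma\setminus\M$. It also extends smoothly near each point of $\M$, by Theorem~\ref{thm:all} and the continuity of $\sigma^{-1}$. A partition of unity on $\R^n$ combines these local extensions, together with the zero function on $\R^n\setminus\Sigma$, into a globally exact extension.
\end{proof}

\begin{remark}
The convergence analysis in~\cite{SYA} assumes that $\nabla\bar f$ is Lipschitz continuous on $\R^n$. Multiplying a smooth globally exact extension by a cutoff function secures this assumption and retains $E=0$ for all steps up to any prescribed length.
\end{remark}

\section{Exactness for the exponential map}\label{sec:exp}
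A single retraction can be ambient in far fewer dimensions, as the metric projection shows. In this section, we take $R=\Exp$. We derive a lower bound on $n$ and then give a construction in quadratic dimension.

\subsection{Lower bound on the ambient dimension}
For $\xi\in T_y\M$, define the cubic form
\[
C_\xi(v)\coloneqq\langle h(v,v),h(v,\xi)\rangle .
\]

\begin{lemma}\label{lem:cubic}
The linear map $\xi\mapsto C_\xi$ has kernel $\Delta_y$. Moreover, let $\bar f$ be third-order accurate for $\Exp$, and write $\nabla\bar f(y)=\xi+\eta$, where $\xi=\grad f(y)$ and $\eta$ is normal. Then
\begin{equation}\label{eq:cubic}
\eta\perp N^1_y,\qquad\langle\eta,(\nabla h)(v,v,v)\rangle=C_\xi(v)\quad\text{for all }v\in T_y\M.
\end{equation}
\end{lemma}
\begin{proof}
Clearly, $C_\xi=0$ for $\xi\in\Delta_y$. Conversely, $4C_\xi$ is the derivative of $\|h(v,v)\|^2$ in the direction $\xi$. If it vanishes, then the polynomial $t\mapsto h(v+t\xi,v+t\xi)$ has constant norm and hence is constant. Thus, $h(v,\xi)=0$ for all $v$.

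Let $\gamma(t)\coloneqq\Exp_y(tv)$. Since $\Exp_{\gamma(t)}(-t\gamma'(t))=y$, Lemma~\ref{lem:cusp} applies to the involute $c(t)=\gamma(t)-t\gamma'(t)$. We have $c''(0)=-\gamma''(0)$ and $c'''(0)=-2\gamma'''(0)$, so~\eqref{eq:geodesic} gives~\eqref{eq:cubic}.
\end{proof}

We also need an algebraic lemma. The use of an element of maximal rank in its proof comes from Moore's theory of flat bilinear forms~\cite{Moore}, although the form here is not assumed to be flat.

\begin{lemma}\label{lem:algebra}
Suppose that for every $z\in T_y\M$ there is a normal vector $\zeta(z)$ with
\begin{equation}\label{eq:star}
\|h(v,z)\|^2=\langle h(v,v),\zeta(z)\rangle\quad\text{for all }v\in T_y\M.
\end{equation}
Then $\dim N^1_y\ge\max\{k(y),\kappa(y)\}$. If $\dim N^1_y=k(y)$, then $\kappa(y)=0$.
\end{lemma}
\begin{proof}
The quadratic forms $v\mapsto\langle h(v,v),\zeta\rangle$ constitute a space of dimension $\dim N^1_y$. By~\eqref{eq:gauss} and~\eqref{eq:star}, this space contains every $J_\xi$. Hence, $\dim N^1_y\ge\kappa(y)$.

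From now on, we restrict $h$ to the orthogonal complement $T$ of $\Delta_y$ in $T_y\M$, which has dimension $k(y)$. By~\eqref{eq:star}, a vector $u\in T$ with $h(u,u)=0$ is zero. Polarizing~\eqref{eq:star} in $v$ gives
\begin{equation}\label{eq:polar}
\langle h(a,z),h(b,z)\rangle=\langle h(a,b),\zeta(z)\rangle.
\end{equation}
Choose $e\in T$ for which $h(e,\cdot)$ has maximal rank, and let $h(e,u)=0$. Then $h(u,u)$ lies in the image of $h(e,\cdot)$. Otherwise, for small $t\ne0$, the map $h(e+tu,\cdot)$ would have larger rank, because its image contains $h(u,u)=t^{-1}h(e+tu,u)$ as well as vectors close to a basis of the image of $h(e,\cdot)$. Write $h(u,u)=h(e,z)$. By~\eqref{eq:polar}, $\langle h(u,z'),h(e,z')\rangle=0$ for all $z'$. Subtracting the case $z'=z$ from the case $z'=z+u$ yields
\[
0=\langle h(u,u),h(e,z)\rangle=\|h(u,u)\|^2 .
\]
Thus, $u=0$. The map $h(e,\cdot)$ is injective, and $\dim N^1_y\ge k(y)$.

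Suppose that equality holds. Then $h(e,\cdot)\colon T\to N^1_y$ is bijective. Define a commutative bilinear product with unit $e$ and an inner product on $T$ by
\[
h(e,ab)=h(a,b),\qquad(a,b)\coloneqq\langle h(e,a),h(e,b)\rangle.
\]
Then $\langle h(a,b),h(z,u)\rangle=(ab,zu)$. The right-hand side of~\eqref{eq:polar} is unchanged when the pair $a,b$ is replaced by the pair $e,ab$. Hence,
\begin{equation}\label{eq:product}
(az,bz)=(z,(ab)z).
\end{equation}
Setting $z=e$ gives $(a,b)=(e,ab)$. Replacing $z$ by $e+tz$ and comparing the terms linear in $t$ then gives
\[
(az,b)+(a,bz)=2(z,ab).
\]
Each of the numbers $(a,bz)$, $(b,za)$, and $(z,ab)$ is thus the mean of the other two, so they are equal. In other words, multiplication by any element is self-adjoint. Equation~\eqref{eq:product} now reads $(z(za),b)=((zz)a,b)$, so $z(za)=(zz)a$. Polarization yields $b(za)+z(ab)=2a(bz)$, and the same argument with means shows that the product is associative. Consequently, $\langle h(a,b),h(z,u)\rangle=(e,abzu)$ is symmetric in its four arguments, and~\eqref{eq:gauss} vanishes identically.
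\end{proof}

We can now prove the main result of this section. The differentiation step in the proof is an instance of the classical prolongation property of higher fundamental forms~\cite{GH}. The final step is the farthest-point argument familiar from~\cite{CK}.

\begin{theorem}\label{thm:lower}
Suppose that every objective has a third-order accurate extension for $\Exp$, as is the case when $\Exp$ is ambient. Then, at every $y\in\M$,
\begin{equation}\label{eq:lower}
n\ge d+k(y)+\max\{k(y),\kappa(y)\}.
\end{equation}
If $\kappa(y)>0$, then also $n\ge d+2k(y)+1$. In particular, if $\M$ is compact, then $n\ge3d$, and $n=3d$ forces $\M$ to be flat on the nonempty open set where $k=d$.
\end{theorem}
\begin{proof}
The points near which $\dim N^1$ is constant form a dense set. Since $k$ and $\kappa$ are lower semicontinuous, it suffices to prove the two inequalities at such a point $y$. Near $y$, the orthogonal complement $W$ of $N^1$ in the normal bundle is a smooth subbundle.

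Every $\xi\in T_y\M$ is the gradient at $y$ of some objective. By Lemma~\ref{lem:cubic}, the linear map that sends $\eta\in W_y$ to the cubic form $\langle\eta,(\nabla h)(v,v,v)\rangle$ has every $C_\xi$ in its image. These forms make up a space of dimension $k(y)$. Therefore,
\begin{equation}\label{eq:count}
n-d-\dim N^1_y=\dim W_y\ge k(y).
\end{equation}

Fix $\xi$ and a vector $\eta\in W_y$ satisfying~\eqref{eq:cubic}. Extend $\eta$ to any smooth local section of $W$. Differentiating the identity $\langle\eta,h(\cdot,\cdot)\rangle=0$ along $\M$ in the direction $\xi$ gives
\[
\langle\eta,(\nabla h)(\xi,v,v)\rangle=-\langle\nabla^\perp_\xi\eta,h(v,v)\rangle.
\]
On the other hand, differentiating~\eqref{eq:cubic} with respect to $v$ in the direction $\xi$, and using the symmetry of $\nabla h$, gives
\[
3\langle\eta,(\nabla h)(\xi,v,v)\rangle=2\|h(v,\xi)\|^2+\langle h(v,v),h(\xi,\xi)\rangle.
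\]
Hence, \eqref{eq:star} holds with $\zeta(\xi)=-\frac32\nabla^\perp_\xi\eta-\frac12h(\xi,\xi)$. Both inequalities follow from Lemma~\ref{lem:algebra} and~\eqref{eq:count}.

If $\M$ is compact, let $y$ maximize $\|y\|$ on $\M$. The second derivative test along geodesics gives $\|v\|^2+\langle y,h(v,v)\rangle\le0$ for all $v\in T_y\M$. Thus, $k(y)=d$, which proves the remaining assertions.
\end{proof}

\begin{remark}\label{rem:decisions}
For $d\ge2$, the lower bounds in Theorems~\ref{thm:all} and~\ref{thm:lower} persist if we only ask the two tests to reach the same decisions. Specifically, suppose that each objective has a smooth extension for which, on a neighborhood of the zero section independent of $\tau$, conditions~\eqref{eq:EA} and~\eqref{eq:RA} accept the same descent steps for every $\tau\in(0,1)$.

Both proofs use third-order accuracy only near $y$, and only for one objective with each prescribed nonzero gradient at $y$. By adding a large multiple of $\|x-y\|^2$, we may assume that, for $x$ near $y$, the gradient $g=\grad f(x)$ is nonzero and the Hessian $H$ of $f\circ R_x$ at $0$ is positive definite. Let $v=tu-\lambda t^2g$ with $0\ne u\perp g$. As $t\to0$,
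\[
\frac{f(R_x(v))-f(x)}{\langle g,v\rangle}\to1-\frac{H(u,u)}{2\lambda\|g\|^2},
\]
and the limit lies in $(0,1)$ for a nonempty open set of pairs $(u,\lambda)$. For these pairs, agreement for every $\tau$ forces $E(x,v)=0$ for small $t$. Each Taylor coefficient of $t\mapsto E(x,tu-\lambda t^2g)$ is a polynomial in $(u,\lambda)$, so it vanishes identically. Hence, the whole Taylor series of $E(x,\cdot)$ at $0$ vanishes, and the extension is third-order accurate near $y$.
\end{remark}

\subsection{Manifolds defined by quadratic equations}
The term $\kappa$ in~\eqref{eq:lower} can be as large as $d(d+1)/2$. For the usual compact matrix manifolds, a lift by monomials of degree two is sufficient.

\begin{theorem}\label{thm:lift}
Let $\M\subset\R^n$ be compact and contained in the sphere $\|x\|=\varrho$. Suppose that a polynomial map $P\colon\R^n\to\R^q$ of degree at most two vanishes on $\M$ and satisfies $\ker\D P(x)=T_x\M$ for all $x\in\M$. Then
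\[
\iota(x)\coloneqq\theta\,(x,xx^\top),\qquad\theta\coloneqq(1+2\varrho^2)^{-1/2},
\]
embeds $\M$ isometrically in an affine subspace of $\R^n\times\Sym(n)$ of dimension $n(n+3)/2-1$. In this embedding, every objective has a smooth globally exact extension for $\Exp$.
\end{theorem}
\begin{proof}
For $v\in T_x\M$, we have $x^\top v=0$, so $\|xv^\top+vx^\top\|_F^2=2\varrho^2\|v\|^2$. Hence, $\iota$ is isometric. Its image lies in a hyperplane because $\tr(xx^\top)=\varrho^2$.

Let $Q\coloneqq\D^2P$, which is a constant symmetric bilinear map. Let $K(x)$ be the Moore--Penrose inverse of $\D P(x)$. It is smooth on $\M$, since the rank is constant there. Along $\gamma(t)=\Exp_x(tv)$, put $b\coloneqq Q(\gamma',\gamma')$. We have $\D P(\gamma)[\gamma'']+b=0$, and $\gamma''$ is normal. Therefore,
\[
\gamma''=-K(\gamma)b,\qquad b'=-2Q(\gamma',K(\gamma)b).
\]
The second equation is linear in $b$, with coefficients that are smooth in $(t,x,v)$. Thus, $b(t)=Y(t,x,v)Q(v,v)$ for a smooth matrix $Y$. Taylor's formula gives
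\[
\Exp_x(v)=x+v+B\,Q(v,v),\qquad B\coloneqq-\int_0^1(1-t)K(\gamma(t))Y(t,x,v)\,dt.
\]

The map $(x,v)\mapsto(z,v)\coloneqq(x+v,v)$ identifies $T\M$ with a closed submanifold of $\R^n\times\R^n$. Extend $B$ to a smooth function of $(z,v)$ on the whole space, and write $B=B_++B_-$, where $B_+$ is even and $B_-$ is odd in $v$. On $T\M$,
\[
\D P(z)[v]=\D P(x)[v]+Q(v,v)=Q(v,v).
\]
The same quantity thus has both an even and an odd expression in $v$. Consequently, $\Exp_x(v)=G(z,v)$, where
\[
G(z,v)\coloneqq z+B_+(z,v)\,Q(v,v)+B_-(z,v)\,\D P(z)[v]
\]
is smooth and even in $v$. By (F2), $G(z,v)=\tilde G(z,vv^\top)$ with $\tilde G$ smooth.

Finally, $\iota(x)+\D\iota(x)[v]=\theta(z,Z)$ with $Z=xx^\top+xv^\top+vx^\top$, and $zz^\top-Z=vv^\top$. Let $\hat f$ be any smooth extension of $f$ to $\R^n$. Then
\[
\bar f(\theta z,\theta Z)\coloneqq\hat f\big(\tilde G(z,zz^\top-Z)\big)
\]
is globally exact.
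\end{proof}

The hypotheses hold for spheres, Stiefel manifolds, and Grassmann manifolds represented by orthogonal projectors. On the unit sphere, the factorization is explicit:
\[
\Exp_x(v)=(\cos t)\,z+\frac{\sin t-t\cos t}{t^3}\,(zz^\top-Z)z,\qquad t^2=\|z\|^2-1.
\]
Indeed, $t=\|v\|$ and $(zz^\top-Z)z=t^2v$, and both coefficients are entire functions of $t^2$.

\section{Applications to specific manifolds}\label{sec:examples}
We first examine the three manifolds used in the experiments of~\cite{SYA}. We then compare our lower bounds with the constructions.

\subsection{Standard embeddings}
The positive definite matrices form an open subset of $\Sym(m)$. There, $x+v\in\M$ for small $v$, so an ambient retraction must equal $x+v$ near the zero section. On the sphere and on the Stiefel manifold $\St(r,m)=\{X\in\R^{m\times r}\mid X^\top X=I_r\}$, normalization and the QR retraction are ambient. The exponential map behaves differently.

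\begin{corollary}\label{cor:standard}
Let $\M=\St(r,m)\subset\R^{m\times r}$ with $1\le r<m$, which includes the sphere, and let $R=\Exp$. Every objective has a smooth extension with $E=O(\|v\|^3)$. No nonconstant objective has a third-order accurate extension.
\end{corollary}
\begin{proof}
For the first assertion, compose $f$ with the metric projection, which maps $x+v$ to $\Exp_x(v)+O(\|v\|^3)$ by~\cite{AM}.

The normal space at $X$ is $\{XS\mid S\in\Sym(r)\}$, and $h(V,V)=-XV^\top V$. Hence, $\Delta_X=\{0\}$. Let the columns of $X_\perp$ complete those of $X$ to an orthonormal basis. The tangent vectors $V=X_\perp K$ give $V^\top V=K^\top K$, and these matrices span $\Sym(r)$. Thus, $N^1_X$ is the whole normal space. For a third-order accurate extension, Lemma~\ref{lem:cubic} gives $\eta=0$ and then $\grad f(X)\in\Delta_X$. Since $\M$ is connected, $f$ is constant.
\end{proof}

\subsection{Least ambient dimensions}
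For a compact Riemannian manifold, let $n_{\Exp}(\M)$ be the least $n$ for which it has an isometric embedding in $\R^n$ with ambient exponential map. Theorems~\ref{thm:global} and~\ref{thm:lower} give
\[
3d\le n_{\Exp}(\M)\le d^3/6+O(d^2).
\]

\begin{corollary}\label{cor:dimensions}
The bounds in Table~\ref{tab:dimensions} hold.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Manifold & Lower bound & Upper bound\\
\midrule
Product of $d$ circles of arbitrary lengths & $3d$ & $3d$\\
Round sphere $S^d$, $d\ge2$ & $d(d+5)/2$ & $d(d+5)/2+1$\\
$\St(r,m)$ with the induced metric, $2\le r\le m/2$ & $(mr)^2/16$ & $mr(mr+3)/2-1$\\
\bottomrule
\end{tabular}
\caption{Bounds on $n_{\Exp}(\M)$.}
\label{tab:dimensions}
\end{table}

\begin{proof}
\emph{Tori.} The lower bound is in Theorem~\ref{thm:lower}. For a large integer $j$, consider the closed embedded curve
\[
\gamma(t)=(1+j^{-1}\cos jt)\,e_1(t)+j^{-1}(\sin jt)\,e_3,\qquad e_1(t)=(\cos t,\sin t,0),\quad e_3=(0,0,1).
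\]
In the orthonormal frame $(e_1,e_1',e_3)$, the vectors $\gamma'$, $\gamma''/j$, and $\gamma'''/j^2$ equal
\[
(-\sin jt,\,1,\,\cos jt),\qquad(-\cos jt,\,0,\,-\sin jt),\qquad(\sin jt,\,0,\,-\cos jt)
\]
up to $O(1/j)$, uniformly in $t$. The determinant of these three vectors has modulus one, so the curve is $3$-free. By Theorem~\ref{thm:all}, its exponential map is ambient. Scale $d$ copies to the required lengths and take their product in $\R^{3d}$. The exponential map acts factor by factor and is again ambient.

\emph{Spheres.} On the unit sphere, $J_\xi(v)=\|\xi\|^2\|v\|^2-\langle\xi,v\rangle^2$. This form is nonzero for $\xi\ne0$, so~\eqref{eq:gauss} gives $k=d$ in every isometric embedding. Summing over an orthonormal basis of vectors $\xi$ gives $(d-1)\|v\|^2$. The span of the $J_\xi$ therefore contains every $\langle\xi,v\rangle^2$, and $\kappa=d(d+1)/2$. The lower bound follows from~\eqref{eq:lower}. The upper bound is Theorem~\ref{thm:lift} with $n=d+1$.

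\emph{Stiefel manifolds.} The upper bound is Theorem~\ref{thm:lift} with $n=mr$. Since $\kappa$ is intrinsic, we may estimate it in the standard embedding. Put $p\coloneqq m-r$. For $K,L\in\R^{p\times r}$, equation~\eqref{eq:gauss} gives
\[
J_{X_\perp L}(X_\perp K)=\tr(K^\top KL^\top L)-\tfrac12\tr(K^\top LL^\top K)-\tfrac12\tr\big((K^\top L)^2\big).
\]
As quadratic forms in $K$, the first two terms lie in fixed spaces of dimensions $r(r+1)/2$ and $p(p+1)/2$. The last trace is $\sum_{i,j,a,b}K_{ia}K_{jb}L_{ib}L_{ja}$. Its coefficient tensor arises from $L\otimes L$ by exchanging the two column indices, which is an involution of the space of symmetric tensors. As $L$ varies, these traces therefore span all quadratic forms in $K$. Hence,
\[
\kappa\ge\frac{pr(pr+1)-r(r+1)-p(p+1)}2\ge\frac{p^2r^2}{4}\ge\frac{(mr)^2}{16},
\]
where we used $p,r\ge2$ and $p\ge m/2$. Inequality~\eqref{eq:lower} completes the proof.
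\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
We studied when the Euclidean test in the modified Armijo line search can reproduce the Riemannian test exactly. For all retractions together, this is equivalent to $3$-freeness, and the least dimension of a suitable isometric embedding of a compact manifold is $d^3/6+O(d^2)$. For the exponential map, a compact manifold needs at least $3d$ dimensions, and curvature can raise the requirement to order $d^2$.

These are existence and impossibility results. We do not claim that an exact extension is cheaper to evaluate than a retraction. Two questions remain open. We have not decided between the two possible values of $n_{\Exp}(S^d)$, and we do not know whether $n_{\Exp}(\M)$ is $O(d^2)$ for every compact Riemannian manifold.

\end{document}
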